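# Minimax Concentration for Fréchet Means in Pinched Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentration inequalities of Yun and Park for the geometric-median-of-means involve the total variance and entropy constants, and suggest that estimating a Fréchet mean becomes harder as the curvature decreases. We determine how far they can be improved on Hadamard manifolds with curvature in $[-K,-\kappa]$, $\kappa>0$. Under bounds on the directional and total variances, we find the minimax radius of concentration up to a factor depending only on $K/\kappa$, for error probability $\Delta\le 1/4$ and sample size $n\ge C\log(1/\Delta)$. In $D$-dimensional hyperbolic space of curvature $-1$, with directional variance at most one and $\Delta$ fixed, it has order $\min\{\sqrt{D/n},\,n^{-1/4}\}$. With about $\sqrt n$ blocks, the geometric-median-of-means achieves the rate $n^{-1/4}$ in every Polish CAT($-1$) space, with no bound on the entropy or the total variance. An example shows that, in infinite-dimensional hyperbolic space, its worst-case error with $k\ge3$ blocks is at least of order $k^{-1/2}$. In that space, at fixed $\Delta$, a bound on the directional $p$th moments gives the minimax rate $n^{-(p-1)/(3p-2)}$ for every $p>1$.

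## 1. Introduction

Let $P$ be a probability measure with finite second moment on a Polish space $(\mathcal M,d)$ of global non-positive curvature (NPC). Its *Fréchet mean* is the unique minimizer $x^*$ of
$$F(x)=\int_{\mathcal M} d(x,y)^2\,\mathrm dP(y).$$
An estimator $\hat x$ based on independent observations $X_1,\dots,X_n$ from $P$ has *radius of concentration* $r$ at level $\Delta$ if
$$\mathbb P\big(d(\hat x,x^*)\le r\big)\ge 1-\Delta. \tag{1}$$
We ask how the smallest achievable $r$ depends on the curvature. Two variances enter the answer. One is the total variance $\sigma_X^2=F(x^*)$. The other is the directional variance $\lambda_X$, which on a manifold is the largest eigenvalue of the covariance of $\log_{x^*}X$.

In Euclidean spaces, the median-of-means tournament of Lugosi and Mendelson [14] achieves a radius of order
$$\frac{\sigma_X}{\sqrt n}+\sqrt{\frac{\lambda_X\log(1/\Delta)}{n}}, \tag{2}$$
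and neither term can be removed. In particular, a bound on $\lambda_X$ alone gives no finite radius in an infinite-dimensional Hilbert space.

Yun and Park [20] extended the tournament to NPC spaces under the name *geometric-median-of-means*. With a number of blocks of order $\log(1/\Delta)$, they obtained a radius of order $\sigma_X\sqrt{AD\log(1/\Delta)/n}$ in finite dimension. In infinite dimension they obtained $\sigma_X(\log(1/\Delta)/n)^{1/(2\zeta)}$, with an extra logarithm when $\zeta=1$. Here $A$, $D$ and the 'curvature complexity' $\zeta\ge1$ are entropy constants. They argued that $A$ and $\zeta$ grow as the curvature decreases, and interpreted this as slower convergence.

Later work removed the entropy constants. The empirical Fréchet mean has mean squared error at most $\sigma_X^2/n$, as shown in [12] under a lower curvature bound and in [5] without one. Taking a median of block estimators gives the radius $\sigma_X\sqrt{\log(1/\Delta)/n}$ [9, 11]. The strongest bound we know is that of Bartl, Lugosi, Oliveira and Rico [2], whose trimmed estimator achieves (2) in a class of spaces that includes Hadamard manifolds with curvature bounded below. None of these bounds is better than the Euclidean one. On the other hand, the central limit theorem [3] and the expansions of Pennec [16] show that negative curvature reduces the variance of the empirical mean. Those results concern a fixed or highly concentrated distribution, and do not identify a minimax rate.

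In this paper we show that, in dimension $D$ and curvature $-\kappa$, the minimax radius under $\lambda_X\le\lambda$ and $\sigma_X\le\sigma$ has the order of
$$\Psi_\kappa=\sqrt{\frac{\lambda\log(1/\Delta)}{n}}+\sqrt{\frac{V_\kappa}{n}},\qquad V_\kappa=\min\Big\{\sigma^2,\ \lambda D,\ \max\Big(\frac1\kappa,\sqrt{\frac{\lambda n}{\kappa}}\Big)\Big\}. \tag{3}$$
This holds for $\lambda\le\sigma^2$, $\Delta\le1/4$ and $n\ge C\log(1/\Delta)$, and both $\sigma$ and $D$ may be infinite. The last entry of the minimum is new, to our knowledge. It shows that negative curvature caps the cost of dimension, so that (2) can be improved by an unbounded factor. Our results have the following scope.

- The lower bound holds on every Hadamard manifold with curvature bounded below, including positive definite matrices with the affine-invariant metric (Section 3).
- The dimension-free upper bound holds in every Polish CAT($-\kappa$) space, including singular ones. It is achieved by the estimator of [20], but with many more blocks, and we show that these are needed (Section 4).
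- In infinite-dimensional hyperbolic space we also find the minimax rate, at fixed $\Delta$, under a directional moment of any order $p>1$ (Section 5).

## 2. Assumptions

Throughout, $\mathcal M$ is a Polish NPC space with more than one point, and $P$ has finite second moment. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

Let $T$ be the complete tangent cone at $x^*$, and let $\Sigma$ be its set of unit elements, with the angle metric $\angle\le\pi$. We write $\langle u,u'\rangle=|u||u'|\cos\angle(u,u')$, so that
$$d_T(u,u')^2=|u|^2+|u'|^2-2\langle u,u'\rangle .$$
Put $Y=\log_{x^*}X$ and $Y_i=\log_{x^*}X_i$. We use three standard facts.

- The cone $T$ is a Polish NPC space, and logarithmic maps are 1-Lipschitz [6, II.1.7 and II.3.19].
- For $w\in\Sigma$, the function $u\mapsto\langle u,w\rangle=\lim_{t\to\infty}\{t-d_T(u,tw)\}$ is 1-Lipschitz and geodesically concave.
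- By the first variation formula [6, II.3.6] and the minimality of $x^*$, we have $\mathbb E\langle v,Y\rangle\le0$ for all $v\in\Sigma$. On a manifold this means $\mathbb EY=0$.

**Definition 1.** The *directional variance* is $\lambda_X=\sup_{v\in\Sigma}\operatorname{Var}\langle v,Y\rangle$. For $\lambda\in(0,\infty)$ and $\sigma^2\in[\lambda,\infty]$, let $\mathcal P(\lambda,\sigma)$ be the class of $P$ with $\lambda_X\le\lambda$ and $\sigma_X\le\sigma$. The *minimax radius* $\mathfrak R_n(\Delta,\mathcal P)$ is the infimum of those $r$ for which some estimator satisfies (1) for all $P\in\mathcal P$.

**Example 1.** On a $D$-dimensional manifold, $\lambda_X\le\sigma_X^2\le D\lambda_X$, and $\lambda_X$ is the local variance of [2]. On a spider with $N\ge2$ legs, the uniform distribution on the points at distance $R$ from the centre has $\sigma_X^2=R^2$ and $\lambda_X\le4R^2/N$.

We consider two assumptions on the geometry.

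- **(A1)** *Upper curvature bound:* $\mathcal M$ is a CAT($-\kappa$) space, where $\kappa>0$.
- **(A2)** *Lower curvature bound:* for some $K>0$, either $\mathcal M$ is a Hadamard manifold of dimension $D<\infty$ with sectional curvatures in $[-K,0]$, or it is the separable hyperbolic space of curvature $-K$ and dimension $D=\infty$.

They enter through two comparison inequalities. For $M\in[2,\infty]$, let $L_M$ be the Huber loss, given by $L_M(t)=t^2/2$ for $t\le M$ and $L_M(t)=M(t-M/2)$ for $t>M$.

**Proposition 1.** *Assume (A1) with $\kappa=1$. For $x\ne x^*$ and $y\in\mathcal M$, let $r=d(x,x^*)$ and $R=d(y,x^*)$, and let $\theta$ be the angle at $x^*$ between $x$ and $y$ (arbitrary if $R=0$). Then*
$$L_M(d(x,y))-L_M(R)\ \ge\ \frac{r^2}{4}\,\mathbf 1\{R+r\le M\}+r\,(R\wedge M)\Big\{\frac{r\wedge1}{40}\sin^2\theta-\cos\theta\Big\}.$$

The term in $\sin^2\theta$ has no Euclidean counterpart. A distant observation resists a sideways displacement with a force proportional to its own pull.

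**Proposition 2.** *Assume (A2) with $K=1$. Fix $o\in\mathcal M$, write $\exp=\exp_o$, and let $y,z\in T_o\mathcal M$. Let $\Pi$ be parallel transport along the geodesic from $\exp z$ to $o$. Then*

*(a) $0\le d(\exp z,\exp y)^2-|z-y|^2\le(|y|+|z|)|z|^2$;*

*(b) $|\Pi\log_{\exp z}(\exp y)-(y-z)|\le(|y|+|z|)|z|$, and the left side vanishes if $y=0$;*

*(c) $\exp$ is $(\sinh t/t)$-Lipschitz on the ball of radius $t$ about the origin.*

## 3. Arbitrary estimators

Our first theorem limits the performance of every estimator on each individual manifold.

**Theorem 1.** *Assume (A2). For all $n\ge1$ and $e^{-n}\le\Delta\le1/4$,*
$$\mathfrak R_n(\Delta,\mathcal P(\lambda,\sigma))\ge\Psi_K/4000 .$$

The exponent $1/4$ arises as follows when $K=1$. Put mass $1-\varepsilon$ at one point, and spread the rest over many directions at distance about $R$. In a flat space, a tilt of these directions that cannot be learned from the sample moves the mean by $R\sqrt{\varepsilon/n}$. Curvature adds about $\varepsilon R$ to the Hessian of $F$, so this calculation remains valid up to $R\approx1/\varepsilon$, where the displacement is $(n\varepsilon)^{-1/2}$. The directional variance permits a displacement of $\sqrt{\lambda\varepsilon}$. The two agree at $\varepsilon=(\lambda n)^{-1/2}$, where they equal $(\lambda/n)^{1/4}$. Note that these least favourable distributions depend on $n$.

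## 4. Geometric-median-of-means

Take $k\le n$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_k$ of $m=\lfloor n/k\rfloor$ indices each, and put
$$F_{n,j}(x)=\frac1m\sum_{i\in\mathcal B_j}d(x,X_i)^2 .$$

**Definition 2.** A point $y$ *defeats* $x$ if $F_{n,j}(y)\le F_{n,j}(x)$ for more than $k/2$ blocks. Let $r_x=\sup\{d(x,y):y\text{ defeats }x\}$. A *geometric-median-of-means with tolerance* $t\ge0$ is any point $x_{MM}$ with $r_{x_{MM}}\le\inf_xr_x+t$.

The case $t=0$ is the definition in [20]. The tolerance avoids the question of whether the infimum is attained.

### 4.1. Concentration without the total variance

Let $\mathcal E(r)$ be the event that every $x$ with $d(x,x^*)\ge r$ satisfies $F_{n,j}(x)>F_{n,j}(x^*)+r^2/4$ for more than $3k/4$ blocks.

**Theorem 2.** *There are absolute constants $C$ and $k_0$ with the following property. Assume (A1), and let $k_0\le k\le n$ and*
$$r\ge C\Big(\sqrt{\frac{\lambda_Xk}{n}}+\frac1{\sqrt{\kappa k}}\Big). \tag{4}$$
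*Then $\mathbb P(\mathcal E(r))\ge1-e^{-k}$.*

On $\mathcal E(r)$, every point at distance at least $r$ from $x^*$ is defeated by $x^*$ and does not defeat it. Hence $r_{x^*}\le r$. If $d(x_{MM},x^*)\ge r$, it follows that $d(x_{MM},x^*)\le r_{x_{MM}}\le r+t$. Only a majority of the blocks is used in this argument, so we obtain the following.

**Corollary 1.** *Under the conditions of Theorem 2, $d(x_{MM},x^*)\le r+t$ with probability at least $1-e^{-k}$. This remains true if the data in up to $k/4$ blocks are replaced arbitrarily.*

For large $n$, the choice $k=\lceil\sqrt n\rceil$ requires no knowledge of $P$ or $\kappa$. It allows $r=C(\sqrt{\lambda_X}+\kappa^{-1/2})n^{-1/4}$, with error probability at most $e^{-\sqrt n}$.

**Remark 1.** For a Borel version with $t>0$, restrict both $x$ and $y$ in Definition 2 to a countable dense set and take the first admissible point. On $\mathcal E(r)$, the margin $r^2/4$ lets every sufficiently close approximation of $x^*$ play the role of $x^*$ above. The bound $r+t$ follows in the limit.

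**Corollary 2.** *Assume (A1) and (A2), with $\kappa\le K$. If $\Delta\le1/4$ and $n\ge C\log(1/\Delta)$, then*
$$c\,\Psi_K\le\mathfrak R_n(\Delta,\mathcal P(\lambda,\sigma))\le C\,\Psi_\kappa\le C\sqrt{K/\kappa}\;\Psi_K .$$
*The upper bound is achieved by $x_{MM}$, with $k$ and $t$ depending on $(n,\Delta,\lambda,\sigma,D,\kappa)$.*

In hyperbolic space the bounds match up to absolute constants, and $\Psi_\kappa$ is non-increasing in $\kappa$. The deterioration with curvature discussed in [20] is therefore a feature of the entropy method, and is not shared by the minimax radius. The Euclidean bound (2) has the optimal order there exactly when $\min(\sigma^2,\lambda D)$ is at most of the order of $\lambda\log(1/\Delta)+1/\kappa+\sqrt{\lambda n/\kappa}$.

### 4.2. The number of blocks

The next example shows that the second term in (4) cannot be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Assume (A2), and let $\lambda>0$, $3\le k\le n$ and $D\ge\max\{10n^2,\,n/(K\lambda)\}$. Then there is a finitely supported $P$ with $\lambda_X\le\lambda$ such that, with probability at least $3/4$, every $x_{MM}$ with tolerance at most $c/\sqrt{Kk}$ satisfies*
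$$d(x_{MM},x^*)>c/\sqrt{Kk}.$$

Consider infinite-dimensional hyperbolic space and a fixed $\Delta\le1/4$. With the number of blocks prescribed in [20], the worst-case error over $\mathcal P(\lambda,\infty)$ does not tend to zero. Among choices $k\ge3$, the minimax rate requires $k$ to be at least of order $\sqrt n$.

## 5. Cases with other directional moments

One might hope that lighter tails restore the rate $n^{-1/2}$ in infinite dimension. For $p>1$ and $\nu>0$, let $\mathcal P^{(p)}(\nu)$ be the class of $P$ with finite second moment and $\sup_{v\in\Sigma}\mathbb E|\langle v,Y\rangle|^p\le\nu^p$.

**Theorem 4.** *Let $\mathcal M$ be the infinite-dimensional hyperbolic space of curvature $-1$, and fix $p>1$, $\nu>0$ and $0<\Delta\le1/4$. There are positive constants $c_1,C_1,n_1$, depending only on $(p,\nu,\Delta)$, such that for $n\ge n_1$,*
$$c_1\,n^{-\frac{p-1}{3p-2}}\le\mathfrak R_n(\Delta,\mathcal P^{(p)}(\nu))\le C_1\,n^{-\frac{p-1}{3p-2}} .$$
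*The upper bound is achieved by minimizing $\sum_iL_M(d(x,X_i))$ with $M=n^{p/(3p-2)}$. It also holds on every Hadamard manifold with curvature at most $-1$.*

The exponent increases to $1/3$, so no directional moment gives the parametric rate. The case $p=2$ shows that, at fixed $\Delta$, the rate $n^{-1/4}$ is also achieved by minimizing a geodesically convex function. Huber means with a fixed threshold are studied as estimands in their own right in [17]. Here the threshold grows and the estimand is $x^*$, as in the Euclidean norm truncation of [7].

## 6. Concluding remarks

Under pinched negative curvature, the geometric-median-of-means is minimax optimal in the range of Corollary 2, once the number of blocks is allowed to depend on the geometry. Our constants are large, and the proof gives $k_0$ of order $10^8$. The results therefore concern rates and do not prescribe a practical tuning.

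We treat only the squared distance, and not the power means of [20]. Positive definite matrices satisfy (A2) but contain flat planes, so Theorem 1 applies to them and Theorem 2 does not. We leave their minimax radius open.

## Appendix A: Proofs of theorems

All statements in Sections 3 and 4 are invariant under rescaling the metric. We take $K=1$ in the lower bounds and $\kappa=1$ in the upper bounds. Probability spaces are completed.

### A.1. Proof of the theorem in Section 3

**Proof of Theorem 1.** Fix $o\in\mathcal M$ and write $\exp=\exp_o$.

*Step 1: the confidence term.* We use the two-point argument of [8]. Let $\gamma$ be a unit-speed geodesic line with $\gamma(0)=o$, and let $q=\log(1/\Delta)/(4n)\le1/4$. The measures
$$(1-q)\delta_o+q\,\delta_{\gamma(\pm\sqrt{\lambda/q})}$$
belong to $\mathcal P(\lambda,\sigma)$ and have means $\gamma(\pm\sqrt{\lambda q})$. Under either one, all observations equal $o$ with probability $(1-q)^n>e^{-2qn}\ge2\Delta$. Hence
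$$\mathfrak R_n\ge\tfrac12\sqrt{\lambda\log(1/\Delta)/n}. \tag{5}$$

*Step 2: a family of measures.* Let $N\le D$ be a positive integer, and identify $\mathbb R^N$ with a subspace of $T_o\mathcal M$. Let $\varepsilon$ and $R>0$ satisfy
$$1/n\le\varepsilon\le1,\qquad\varepsilon R\le1/40,$$
and put $\tau=1/(5\sqrt{n\varepsilon})\le1/5$. For $b\in\{-1,1\}^N$, let $\omega$ have independent coordinates with densities $(1+\tau b_it)/2$ on $[-1,1]$. Let $\xi$ be an independent Bernoulli($\varepsilon$) variable, and let $P_b$ be the law of
$$X=\exp U,\qquad U=\xi RN^{-1/2}\omega .$$
Then $|U|\le\xi R$, so $\sigma_X^2\le\varepsilon R^2$. The vector $\mu=\mathbb EU=\varepsilon R\tau b/(3\sqrt N)$ has length
$$\bar\mu=\varepsilon R\tau/3=R\sqrt{\varepsilon/n}/15 .$$

Write $x^*=\exp z$. By Proposition 2(a),
$$|z-\mu|^2-\bar\mu^2\le F(x^*)-F(o)\le F(\exp\mu)-F(o)\le-\bar\mu^2+(\varepsilon R+\bar\mu)\bar\mu^2 .$$
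Since $\varepsilon R+\bar\mu\le(16/15)/40<1/36$, we obtain
$$|z-\mu|\le\bar\mu/6,\qquad|z|\le\varepsilon R\tau\le\min(R,\tau/40). \tag{6}$$

*Step 3: the estimation error.* We apply Assouad's argument [19]. If $b$ and $b'$ differ in one coordinate, then bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_b^{\otimes n},P_{b'}^{\otimes n})\le n\varepsilon\int_{-1}^1\frac{2\tau^2t^2}{1-\tau}\,\mathrm dt\le\frac1{15}.$$
By Pinsker's inequality, the total variation distance is less than $1/4$.

Given an estimator $\hat x$, estimate $b_i$ by the sign of the $i$th coordinate of $\log_o\hat x$, and let $H$ be the proportion of wrong signs. Averaged over $b$, each sign is wrong with probability at least $3/8$. So $\mathbb EH\ge3/8$ for some $b$, and then $\mathbb P(H>1/9)\ge19/64>1/4$. On this event, $|\log_o\hat x-\mu|\ge\bar\mu\sqrt H>\bar\mu/3$. Since $\log_o$ is 1-Lipschitz, (6) gives
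$$\mathbb P\Big(d(\hat x,x^*)>\frac R{90}\sqrt{\frac\varepsilon n}\Big)>\frac14. \tag{7}$$

*Step 4: directional moments at $x^*$.* Proposition 2(b) and (6) give $|\Pi Y+z-U|\le2\xi R|z|\le\xi R\tau/20$. Also, $U$ differs from $\xi RN^{-1/2}(\omega-\mathbb E\omega)$ by a vector of length $\xi R\tau/3$. Hence, for every unit vector $v$ and every $p\ge1$,
$$\big(\mathbb E|\langle v,\Pi Y+z\rangle|^p\big)^{1/p}\le\varepsilon^{1/p}R\,(c_pN^{-1/2}+\tau). \tag{8}$$
Here $c_2=1$, and in general $c_p$ depends only on $p$, by Hoeffding's inequality.

*Step 5: choice of parameters.* Write $V=V_1$. If $\lambda>n$, then $V\le\lambda$ and (5) proves the theorem. Otherwise $V\le n$, and we take
$$\varepsilon=\min(1,1/V),\qquad R=\max(\sqrt V,V)/40,\qquad N=\lceil V/\lambda\rceil\le D .$$
These values satisfy the conditions of Step 2, and $\varepsilon R^2=V/1600\le\sigma^2$. It remains to check that $\lambda_X\le\lambda$.

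If $V>1$, then $V\le\sqrt{\lambda n}$, and (8) yields
$$\sqrt{\lambda_X}\le\frac{\sqrt V}{40}\Big(\frac1{\sqrt N}+\frac15\sqrt{\frac Vn}\Big)\le\sqrt\lambda .$$

If $V\le1$, then $\xi=1$. By Proposition 2(c), $\langle v,Y\rangle$ is a $2RN^{-1/2}$-Lipschitz function of $\omega$. The uniform law on $[-1,1]$ has Poincaré constant $4/\pi^2$. The density of $\omega_i$ varies by a factor of at most $3/2$, so its Poincaré constant is at most $6/\pi^2<1$. Tensorization gives $\lambda_X\le4R^2/N\le\lambda$.

Thus (7) gives $\mathfrak R_n\ge\sqrt{V/n}/3600$. Together with (5), this proves the theorem. ∎

### A.2. Proofs of the results in Section 4

**Proof of Theorem 2.** The idea is that, if some direction does well on many blocks, then so does a direction determined by only a few of them. This is sample compression [13]. The greedy step below is in the spirit of the perceptron bound [15] and the Helly theorem without dimension [1]. Those results need a bounded configuration, and here curvature supplies a margin in its place.

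*Step 1: reduction to the tangent cone.* Put $a=r/8$ and $\rho=(r\wedge1)/40$. For $u\in T$, let
$$\psi_j(u)=\frac1m\sum_{i\in\mathcal B_j}\langle u,Y_i\rangle,\qquad W_j=\frac1m\sum_{i\in\mathcal B_j}|Y_i| .$$
Let $Q_j$ be the probability measure on $\Sigma$ that gives the direction of $Y_i$ the weight $|Y_i|/(mW_j)$, for $i\in\mathcal B_j$. If $W_j=0$, let $Q_j$ be a fixed point mass. For $v\in\Sigma$, put
$$\phi_j(v)=\Big(\int\sin^2\angle(v,y)\,\mathrm dQ_j(y)\Big)^{1/2}.$$

If $x$ has direction $v$ and $d(x,x^*)\ge r$, then Proposition 1 with $M=\infty$ gives
$$F_{n,j}(x)-F_{n,j}(x^*)\ge2d(x,x^*)\big\{r/4+\rho W_j\phi_j(v)^2-\psi_j(v)\big\}.$$
So, if $\mathcal E(r)$ fails, there are $v\in\Sigma$ and a set $J$ of at least $k/4$ blocks with
$$\psi_j(v)\ge a+\rho W_j\phi_j(v)^2,\qquad j\in J. \tag{9}$$
In particular, $W_j>0$ for $j\in J$. We fix such $v$ and $J$ in Steps 3 to 5. By (4), choosing $C$ and $k_0$ large ensures that
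$$(104/\rho)^2+2\le k/8. \tag{10}$$

We need two facts about directions $w,w'$ at angle $\beta$. First, by Minkowski's inequality,
$$|\phi_j(w)-\phi_j(w')|\le\beta. \tag{11}$$
Second, the triangle inequality gives $\cos\angle(w',y)\le\cos(\angle(w,y)-\beta)$. Expanding the cosine and integrating against $Q_j$, we get
$$\psi_j(w')\le a+W_j\phi_j(w)\sin\beta\qquad\text{if }\psi_j(w)\le a\text{ and }\beta\le\pi/2. \tag{12}$$

*Step 2: the candidate directions.* For $v_0\in\Sigma$, $s\ge0$ and a nonempty set $I$ of blocks, let $\mathcal C(v_0,s,I)$ be the set of $u\in T$ such that
$$\langle u,v_0\rangle\ge\cos s,\qquad\psi_j(u)\ge a+\frac{\rho s}{104}W_j\{\phi_j(v_0)+s\}\quad\text{for all }j\in I .$$
This set is closed and convex, and does not contain the apex. If it is nonempty, it has a unique point of least norm, whose direction we call $w(v_0,s,I)$. If it is empty, or if $I=\emptyset$, put $w(v_0,s,I)=v_0$.

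This direction is a Borel function of $v_0$, $s$ and the blocks in $I$. Indeed, relax the constraints by $1/l$ and take near-minimizers from a countable dense set. By strong convexity of $|u|^2$, they converge to the point of least norm as $l\to\infty$.

Call $s$ *admissible* for $(v_0,I)$ if $s=\pi$, or if $s=2^i\phi_j(v_0)$ for some $j\in I$ and some integer $i$ with $|i|\le k$. There are at most $4k^2$ such rules for choosing $s$.

*Step 3: an anchor.* Let $j_0$ minimize $\phi_j(v)$ over $J$. Put $\phi=\phi_{j_0}(v)$ and $A=\{y\in\Sigma:\angle(v,y)\le4\phi\}$. We claim that
$$Q_{j_0}(A)\ge1/3. \tag{13}$$
This is trivial if $4\phi\ge\pi$. Write $\theta=\angle(v,y)$, and note that $\int\cos\theta\,\mathrm dQ_{j_0}>0$ by (9). If $\phi=0$, then $\theta\in\{0,\pi\}$ almost everywhere, and (13) follows. In the remaining case, outside $A$ we have
$$1+\cos\theta=\frac{\sin^2\theta}{1-\cos\theta}\le\frac{\sin^2\theta}{1-\cos4\phi}\le\frac{\pi^2\sin^2\theta}{32\phi^2}.$$
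Integration gives $1<2Q_{j_0}(A)+\pi^2/32$, which proves (13).

In Steps 4 and 5 we show that for each $v_0\in A$ there are $I\subset J$ and an admissible $s$ with
$$|I|\le(104/\rho)^2+1,\qquad\psi_j(w(v_0,s,I))\ge a\quad\text{for all }j\in J. \tag{14}$$

*Step 4: a scale.* Fix $v_0\in A$ and put $\delta=\angle(v,v_0)$. By the choice of $j_0$ and (11),
$$\delta\le4\phi_j(v),\qquad\phi_j(v_0)\le5\phi_j(v),\qquad j\in J. \tag{15}$$
If $\psi_j(v_0)\ge a$ for all $j\in J$, then (14) holds with $I=\emptyset$. Otherwise choose $j_1\in J$ with $\psi_{j_1}(v_0)<a$. Then $\delta>0$.

There is an $s$, admissible for $(v_0,\{j_1\})$, with $\delta\le s\le\min(2\delta,\pi)$. If $\delta\ge\pi/2$, take $s=\pi$. If not, (9) and (12) give $\rho\phi_{j_1}(v)^2\le\delta\phi_{j_1}(v_0)$. Combining this with each inequality in (15) shows that $\phi_{j_1}(v_0)>0$ and
$$\rho/25\le\delta/\phi_{j_1}(v_0)\le16/\rho .$$
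Since $32/\rho\le2^k$ by (10), the required $s$ exists.

By (15), $s\{\phi_j(v_0)+s\}\le8\cdot13\,\phi_j(v)^2$ for $j\in J$. Hence $v\in\mathcal C(v_0,s,J)$.

*Step 5: greedy selection.* Start with $I=\{j_1\}$. Let $u$ be the point of least norm in $\mathcal C(v_0,s,I)$, and let $w$ be its direction. Then
$$1-s^2\le|u|^2\le1,\qquad\phi_j(w)\le\phi_j(v_0)+s\quad\text{for all }j. \tag{16}$$
The bound $|u|\le1$ holds because $v$ is feasible. The other two bounds are trivial if $s\ge1$. If $s<1$, the first constraint gives $|u|\ge\cos s$ and $\angle(w,v_0)\le s$, and we apply (11).

If $\psi_j(w)<a$ for some $j\in J$, add $j$ to $I$, and let $u'$ be the new point of least norm. The projection inequality in NPC spaces [18, Proposition 2.6] states that
$$|u'|^2\ge|u|^2+d_T(u,u')^2 .$$
Thus $\langle u,u'\rangle\ge|u|^2>0$, so $\beta=\angle(u,u')<\pi/2$. Also $|u'|\le1$ and $|u'|\sin\beta\le d_T(u,u')$. Therefore (12) gives
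$$a+\frac{\rho s}{104}W_j\{\phi_j(v_0)+s\}\le\psi_j(u')\le a+W_j\phi_j(w)\,d_T(u,u').$$
By (16), $d_T(u,u')\ge\rho s/104$. Each addition thus increases $|u|^2$ by at least $(\rho s/104)^2$, while the total increase is at most $s^2$. The procedure stops after at most $(104/\rho)^2$ additions, and (14) follows.

*Step 6: counting.* By (10) and (14), the set $J\setminus(I\cup\{j_0\})$ has at least $k/8$ elements. Using (13), we obtain
$$\mathbf 1\{\mathcal E(r)\text{ fails}\}\le3\sum\int\mathbf 1\big\{\psi_j(w(v_0,s,I))\ge a\text{ for all }j\in J'\big\}\,\mathrm dQ_{j_0}(v_0).$$
The sum is over all $j_0$, all $I$, all rules for $s$, and all $J'$ disjoint from $I\cup\{j_0\}$ with $|J'|\ge k/8$. It has at most $4k^33^k$ terms.

For a fixed $w\in\Sigma$ we have $\mathbb E\psi_j(w)\le0$. For $C$ large, Chebyshev's inequality and (4) give
$$\mathbb P(\psi_j(w)\ge a)\le\frac{\lambda_X}{ma^2}\le\frac{128\lambda_Xk}{nr^2}\le e^{-24}.$$
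In each term of the sum, condition on the blocks in $I\cup\{j_0\}$. This fixes $Q_{j_0}$ and the candidate directions, and the blocks in $J'$ remain independent. Each term therefore has expectation at most $e^{-3k}$. Hence $\mathcal E(r)$ fails with probability at most $12k^33^ke^{-3k}\le e^{-k}$ for $k\ge k_0$. ∎

**Proof of Corollary 2.** The first inequality is Theorem 1, and the last follows from (3). For the middle one, use Remark 1 with $t=\Psi_1$, and put $k_1=\max(k_0,\lceil32\log(1/\Delta)\rceil)\le n$. Theorem 2 with
$$k=\max\big\{k_1,\ \min\big(n,\lceil\sqrt{n/\lambda}\,\rceil\big)\big\}$$
allows $r=C\{\sqrt{\lambda\log(1/\Delta)/n}+n^{-1/2}+(\lambda/n)^{1/4}\}$. This suffices when the last entry attains the minimum in (3).

Otherwise take $k=k_1$ and use the known Euclidean argument, which goes back to [14]. The tangent space is linear, and $\psi_j(v)=\langle v,\bar Y_j\rangle$, where the block averages $\bar Y_j$ are centred. By (9), failure of $\mathcal E(r)$ implies
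$$G:=\sup_{v\in\Sigma}\#\{j:\langle v,\bar Y_j\rangle\ge a\}\ge k/4 .$$
Symmetrization and contraction [4] give
$$a\,\mathbb EG\le\mathbb E\sup_{v\in\Sigma}\sum_j|\langle v,\bar Y_j\rangle|\le k\sqrt{\lambda_X/m}+4\sigma_X\sqrt{k/m}.$$
So $\mathbb EG\le k/8$ for $r=C\{\sqrt{\lambda k/n}+\sqrt{\min(\sigma^2,\lambda D)/n}\}$. The bounded differences inequality then gives $\mathbb P(G\ge k/4)\le e^{-k/32}\le\Delta$. ∎

**Proof of Theorem 3.** Let $\alpha\le1/10$ be a small positive absolute constant. The constants in $O(\alpha)$ below are absolute.

*Step 1: the measure.* Put
$$h=\min(m,100/\alpha^2),\qquad s=\alpha/\sqrt{hk},\qquad N=\lceil\max(10n^2,n/\lambda)\rceil .$$
Take orthonormal vectors $e_1,\dots,e_N\in T_o\mathcal M$. Let $U=0$ with probability $1-h/m$, and otherwise let $U$ be uniform on the vectors $\pm(\alpha m/h)e_i$. Let $P$ be the law of $\exp U$. Since $\mathbb EU=0$, Proposition 2(a) gives $x^*=o$. Moreover, $\lambda_X=\alpha^2m/(hN)\le\lambda$.

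Let $h\beta_j$ be the number of nonzero $U_i$ in block $j$. Then $\mathbb E(\beta_j-1)^2=(1-h/m)/h\le\alpha^2/100$. With probability at least $1-1/20-8/100>3/4$, the nonzero $U_i$ are pairwise orthogonal and $\sum_j(\beta_j-1)^2\le\alpha^2k/8$. We work on this event.

Then $\sum_j\beta_j\le(1+\alpha)k$, and all but at most $k/8$ blocks are *typical*, meaning $|\beta_j-1|\le\alpha$. The block averages $Z_j$ of the $U_i$ are orthogonal, with $|Z_j|^2=\beta_jks^2$. For $G_j(z)=F_{n,j}(\exp z)-F_{n,j}(o)$, Proposition 2(a) gives
$$0\le G_j(z)-|z|^2+2\langle z,Z_j\rangle\le(\alpha\beta_j+|z|)|z|^2. \tag{17}$$
Let $\ell=\lfloor k/2\rfloor+1$, so that $k/2<\ell\le3k/4$. Write $\bar Z$ for the average of all the $Z_j$, and $Z_J$ for their average over a set $J$ of $\ell$ blocks.

*Step 2: a point with small defeating radius.* By orthogonality, $|Z_J-\bar Z|\le|\bar Z|\le(1+\alpha)s$. If $\exp z$ defeats $\exp\bar Z$, then $G_j(z)\le G_j(\bar Z)$ on some set $J$ of $\ell$ blocks. Averaging (17) over $J$ gives
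$$|z-Z_J|^2\le|\bar Z-Z_J|^2+O(\alpha)s^2 .$$
Thus $|z-\bar Z|\le(2+O(\alpha))s$. Since $s\le\alpha$, Proposition 2(c) yields
$$\inf_xr_x\le(2+O(\alpha))s. \tag{18}$$

*Step 3: points near $x^*$.* Let $x=\exp z$ with $|z|\le\alpha s$. By Bessel's inequality, the sum of $\langle z,Z_j\rangle^2$ over the typical blocks is at most $2\alpha^2ks^4$. So at most $k/8$ of them have $\langle z,Z_j\rangle>4\alpha s^2$. By (17), there is a set $J$ of $\ell$ typical blocks on which $G_j(z)\ge-8\alpha s^2$.

For $j\in J$, both $|Z_J|^2$ and $\langle Z_J,Z_j\rangle$ equal $(1+O(\alpha))s^2k/\ell$. With $y=1.9Z_J$ and $\alpha$ small, (17) gives
$$G_j(y)\le(-0.19+O(\alpha))s^2k/\ell<-8\alpha s^2 .$$
Hence $\exp y$ defeats $x$, and
$$r_x\ge|y-z|\ge\big(1.9\sqrt{4/3}-O(\alpha)\big)s\ge(2.19-O(\alpha))s .$$
For small $\alpha$, this exceeds the bound in (18) by more than $s/10$. So every $x_{MM}$ with tolerance at most $s/10$ is farther than $\alpha s$ from $x^*$. Since $s\ge\alpha^2/(10\sqrt k)$, the theorem holds with $c=\alpha^3/10$. ∎

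### A.3. Proof of the theorem in Section 5

**Proof of Theorem 4.** Put $\delta_n=n^{-(p-1)/(3p-2)}$, so that $\delta_n=\sqrt{M/n}=M^{-(1-1/p)}$.

*Lower bound.* Use the family in the proof of Theorem 1 with $\varepsilon=1/M$ and $R=b_0M$, where $b_0=\min(1/40,\nu)$. Then $\tau=\delta_n/5$ and $\varepsilon^{1/p}R\tau=b_0/5$. Choose $N$ so that $c_pN^{-1/2}\le\tau$. By (6) and (8),
$$(\mathbb E|\langle v,Y\rangle|^p)^{1/p}\le2b_0/5+|z|\le3b_0/5\le\nu .$$
Thus (7) gives the lower bound with $c_1=b_0/90$.

*Upper bound.* Let $P_n$ denote the empirical average, and take $n$ large in terms of $(p,\nu,\Delta)$. Put $\tilde Y=Y\min(1,M/|Y|)$, $H=\mathbb E|\tilde Y|$ and $H_n=P_n|\tilde Y|$. Since $\mathbb EY=0$, the inequalities of Hölder and Markov give
$$|\mathbb E\tilde Y|\le\nu\,\mathbb P(|Y|>M)^{1-1/p}\le\nu(H/M)^{1-1/p}\le\nu\delta_n(1+H).$$
The operator $B=\tilde Y\otimes\tilde Y/|\tilde Y|$, set to zero when $Y=0$, has Hilbert–Schmidt norm $|\tilde Y|$. For unit $v$, it satisfies $\mathbb E\langle v,Bv\rangle\le\mathbb E|\langle v,Y\rangle|\le\nu$.

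Now $\mathbb E|\tilde Y|^2\le MH$. By Chebyshev's inequality, with probability at least $1-\Delta$, the empirical averages of $\tilde Y$, $|\tilde Y|$ and $B$ all differ from their expectations by at most
$$e_n=\sqrt{3MH/(n\Delta)}\le\Delta^{-1/2}\delta_n(1+H)\le(1+H)/4 .$$
On this event, $1+H_n\ge3(1+H)/4$ and $e_n\le(1+H_n)/3$.

Let $\Lambda(x)=P_n\{L_M(d(x,\cdot))-L_M(d(x^*,\cdot))\}$. If $x$ is at distance $r\le1$ from $x^*$ in direction $v$, then Proposition 1 gives
$$\Lambda(x)\ge\frac{r^2}{40}\Gamma(v)-r|P_n\tilde Y|,\qquad\Gamma(v)=P_n\mathbf 1\{|Y|\le M-1\}+\big\{H_n-P_n\langle v,Bv\rangle\big\}.$$
Both summands of $\Gamma(v)$ are non-negative. If $1+H_n\ge3(1+\nu)$, the second is at least $H_n-\nu-e_n\ge(1+H_n)/3$. Otherwise the first is at least $1-H_n/(M-1)\ge1/2$. In either case,
$$\Gamma(v)\ge\frac{1+H}{8(1+\nu)},\qquad\text{while}\qquad|P_n\tilde Y|\le(\nu+\Delta^{-1/2})\delta_n(1+H).$$

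Take $r=400(1+\nu)(\nu+\Delta^{-1/2})\delta_n$, which is at most one for large $n$. Then $\Lambda\ge r\delta_n/2>\delta_n^2$ on the sphere of radius $r$ about $x^*$. Since $\Lambda$ is geodesically convex and $\Lambda(x^*)=0$, the same holds outside that sphere. Every point that minimizes the empirical Huber risk to within $\delta_n^2$ is therefore within $r$ of $x^*$. Such a point can be chosen measurably from a countable dense set. The argument used only (A1) with $\kappa=1$ and the linearity of the tangent space. ∎

## Appendix B: Proofs of propositions

**Proof of Proposition 1.** The case $R=0$ is immediate. In a CAT($-1$) space, $d(x,y)$ is at least the third side of the hyperbolic triangle with sides $r,R$ and included angle $\theta$ [6, II.1.7]. Since $L_M$ is increasing, we may work in the hyperbolic plane. By continuity we may assume $0<\theta<\pi$.

Move at unit speed from $x^*$ to $x$. At time $t$, let $d_t$ be the distance to $y$, and let $\theta_t$ be the angle between the velocity and the direction of $y$. The function $f(t)=L_M(d_t)$ has $f'(0)=-(R\wedge M)\cos\theta$. Its derivative is Lipschitz, and almost everywhere
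$$f''(t)=\mathbf 1\{d_t\le M\}\cos^2\theta_t+(d_t\wedge M)\coth d_t\,\sin^2\theta_t .$$
In particular, $f''\ge1$ wherever $d_t\le M$. Thus $f''\ge\mathbf 1\{R+r\le M\}$ on $[0,r]$.

We claim also that $f''(t)\ge(R\wedge M)\sin^2\theta/10$ for $t\le1$. If $R\le1$, this follows from $d_t\le2\le M$. If $R>1$, use the law of sines, $\sinh d_t\sin\theta_t=\sinh R\sin\theta$. The function $s\mapsto(s\wedge M)\coth s/\sinh^2s$ is decreasing and $d_t\le R+1$, so
$$f''(t)\ge(R\wedge M)\sin^2\theta\,\frac{\sinh^2R}{\sinh^2(R+1)} .$$
The claim follows from $\sinh(R+1)/\sinh R\le2\cosh1<\sqrt{10}$.

Now insert the average of the two lower bounds for $f''$ into Taylor's formula, and use $\int_0^{r\wedge1}(r-t)\,\mathrm dt\ge r(r\wedge1)/2$. ∎

**Proof of Proposition 2.** These are standard comparison estimates; see [10]. If $D=\infty$, the points involved lie in a finite-dimensional totally geodesic subspace, so we may assume $D<\infty$.

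The function $g(x)=d(x,\exp y)^2/2$ has gradient $-\log_x(\exp y)$. By Hessian comparison, the eigenvalues of its Hessian at distance $s$ from $\exp y$ lie in $[1,s\coth s]\subset[1,1+s]$. Along the geodesic $\exp(tz)$, $0\le t\le1$, we have $s\le|y|+|z|$. Integrating the Hessian twice gives (a), and integrating it once gives the inequality in (b). The case $y=0$ is the identity $\Pi\log_{\exp z}o=-z$. Part (c) is Rauch's comparison theorem. ∎
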